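# Simultaneous Risk Control as Bayesian Quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

Snell and Griffiths (2025) describe the risk of a black-box model by a Dirichlet posterior. For one risk, its upper quantiles are now known to be valid confidence bounds. Deployment decisions, however, are usually made after comparing many risks. We prove that the joint posterior is calibrated too. For $d$ bounded losses with arbitrary dependence and arbitrary variances, a simultaneous credible band of level $1-\varepsilon$, widened by $O(\log(ed)\log^4(en/\varepsilon)/n)$, has coverage at least $1-\varepsilon$ at every sample size $n$. Up to a margin of the same order, it is as narrow as the band of an oracle who knows the data distribution. A margin of order $(\log d)/n$ is necessary. The result also covers entire monotone risk curves. The proof rests on the fact that the Gaussian measure of a dilated polyhedron is analytic, with a radius that shrinks only logarithmically in the number of facets.

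## 1 Introduction

A model intended for a setting where mistakes are costly is rarely deployed as trained. Someone first compares thresholds, prompts or checkpoints on calibration data, often under several losses and on several subpopulations, and then picks one. A performance guarantee is useful only if it survives this comparison.

Snell and Griffiths (2025) proposed summarizing the calibration data by a posterior distribution over the risk. Much of the appeal of a posterior is that one can inspect it before acting. For a single risk, a theorem of Vlassis and Thomas (2026) shows that their credible bound is also a frequentist bound. For many risks, the standard finite-sample tools are union bounds and concentration inequalities, which can be conservative in the leading term. The bootstrap has the correct leading term, but only approximate coverage.

We show that the joint posterior has both properties. After a correction of order $1/n$, up to logarithms, its credible band has guaranteed coverage and matches the oracle band. We assume only that the data are i.i.d. and the losses bounded. In particular, some losses may be so rare that their averages are far from Gaussian.

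The correction is linear in $\log d$, which is optimal. It also contains a factor $\log^4(en/\varepsilon)$ that we have not been able to remove, and an absolute constant that we have not evaluated.

## 2 Background

Let $z_1,\dots,z_n$ be i.i.d. calibration points. Let $\ell(z,\lambda)\in[0,B]$ be a loss indexed by $\lambda\in\Lambda$, where $\Lambda$ is countable to avoid questions of measurability. Write
$$R(\lambda)=\mathbb E\,\ell(z_1,\lambda),\qquad \hat R(\lambda)=\frac1n\sum_{i=1}^n\ell(z_i,\lambda).$$
The confidence level is $\beta\in[1/2,1)$, and $\varepsilon=1-\beta$.

### 2.1 Distribution-free Risk Control

Conformal risk control (Angelopoulos et al., 2024) bounds the risk of the selected $\lambda$ on average over calibration sets. Risk-controlling prediction sets (Bates et al., 2021) bound it with high probability. Both use a monotone loss and a target fixed in advance. Learn then Test (Angelopoulos et al., 2021) treats general losses by multiple testing.

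### 2.2 Bayesian Quadrature

Snell and Griffiths (2025) integrate the quantile function of the loss and arrive at the random variable
$$L^+(\lambda)=\sum_{i=1}^nU_i\,\ell(z_i,\lambda)+U_{n+1}B,\qquad U\sim\mathrm{Dir}(1,\dots,1).$$
We use the same $U$ for every $\lambda$, as in the Bayesian bootstrap (Rubin, 1981). This defines a joint posterior with their marginals. We write $\Pi$ for probability over $U$ given the data.

### 2.3 Summary and Prospectus

The error we need to bound is the process $S=n(R-\hat R)$. The process we can simulate is $S^+=n(L^+-\hat R)$. We will compare both with one Gaussian process. Errors will be measured by how far a threshold must move, because that is what a margin can repair.

## 3 Decision-theoretic Formulation

A *band* is a data-dependent function $\hat b$ on $\Lambda$. It is *valid* if
$$\Pr\{R(\lambda)\le\hat b(\lambda)\text{ for all }\lambda\}\ge\beta .$$
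This is equivalent to $\Pr\{R(\hat\lambda)\le\hat b(\hat\lambda)\}\ge\beta$ for every selection rule $\hat\lambda$, since a rule may select a violating index whenever there is one.

### 3.1 The Oracle Band

We consider two shapes. The *constant shape* has $s(\lambda)=\hat s(\lambda)=B$. In the *variance-adaptive shape*, $s(\lambda)$ and $\hat s(\lambda)$ are the standard deviations of the loss under the true and the empirical distribution.

An oracle who knew the distribution would use the narrowest valid band of the form $\hat R+ts/\sqrt n$. Its critical value is
$$t^\circ=\inf\Big\{t\ge0:\Pr\{R\le\hat R+ts/\sqrt n\text{ on }\Lambda\}\ge\beta\Big\}.$$

### 3.2 The Size of a Family of Losses

We say that $\Lambda$ has *size at most $d$* if it can be partitioned into at most $d$ cells $\Lambda_j$ whose oscillations
$$\omega_j(z)=\sup_{\lambda\in\Lambda_j}\ell(z,\lambda)-\inf_{\lambda\in\Lambda_j}\ell(z,\lambda)$$
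satisfy $\mathbb E\,\omega_j(z_1)\le B/n$.

**Proposition 3.1.** *Under every data distribution:*

1. *A finite family has size at most $|\Lambda|$.*
2. *If $\Lambda\subset\mathbb R$ and the loss is nonincreasing in $\lambda$, the size is at most $n$.*
3. *If $\Lambda\subset[0,1]^p$ and the loss is $MB$-Lipschitz in $\lambda$ for the supremum norm, with $M>0$, the size is at most $\lceil Mn\rceil^p$.*

All proofs are in Appendix B.

## 4 Our Approach

Section 4.1 gives the geometric estimate behind the argument. Sections 4.2 and 4.3 compare the sampling error and the posterior with a Gaussian. Section 4.4 constructs the band, and Section 4.5 relates it to existing methods.

Throughout, $C$ denotes an absolute constant that may change between occurrences. Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to each coordinate.

### 4.1 Dilations of a Polyhedron

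Let $\gamma_N$ be the standard Gaussian measure on $\mathbb R^N$.

**Lemma 4.1.** *Let $K\subset\mathbb R^N$ be an intersection of at most $d$ closed half-spaces, and let $\psi(\tau)=\gamma_N(e^\tau K)$. For all $\tau$ and all $r\ge1$,*
$$|\psi^{(r)}(\tau)|\le2\,\big(36\,r\log(ed)\big)^r .$$

The bound does not depend on the dimension or on the angles between facets. It will let us bound an approximation error by a multiple of the *density* at the threshold. Moving the threshold then cancels the error.

### 4.2 Elimination of Variance Assumptions

For random vectors in $\mathbb R^d$, write $X\approx_{k,\delta}Y$ if, for every $x\in\mathbb R^d$,
$$\Pr(Y\le x-k)-\delta\le\Pr(X\le x)\le\Pr(Y\le x+k)+\delta .$$

**Theorem 4.2.** *Let $y_1,\dots,y_n$ be independent centered random vectors in $\mathbb R^d$ with $\|y_i\|_\infty\le B$. Let $G$ be centered Gaussian with the covariance of $\sum_iy_i$. For every $\delta\in(0,1/2]$,*
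$$\sum_iy_i\approx_{k,\delta}G,\qquad k=CB\log(ed)\log^3(en/\delta).$$

Nothing is assumed about the covariance matrix, including its diagonal.

### 4.3 The Joint Posterior

**Theorem 4.3.** *Let $|\Lambda|=d$, and let $G$ be centered Gaussian with the covariance of $S$. Fix $x\in\mathbb R^d$ and $\delta\in(0,1/2]$. With probability at least $1-\delta$ over the data,*
$$\Pr(G\le x-k)-\delta\le\Pi(S^+\le x)\le\Pr(G\le x+k)+\delta,$$
*where $k=CB\log(ed)\log^4(en/\delta)$.*

The proof does not estimate the covariance matrix. It shows directly that smoothed posterior quantiles are stable under deletion of observations.

### 4.4 Bound on All Risks at Once

Given a margin $\kappa\ge0$, define
$$\hat t=\inf\Big\{t\ge0:\ \Pi\Big(L^+\le\hat R+\frac{t\hat s}{\sqrt n}+\frac{\kappa B}n\text{ on }\Lambda\Big)\ge\beta\Big\},$$
$$\hat b(\lambda)=\hat R(\lambda)+\frac{\hat t\,\hat s(\lambda)}{\sqrt n}+\frac{2\kappa B}n .$$
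Thus $\hat b$ is a simultaneous credible band raised by $\kappa B/n$. The following is our main result.

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Let $n\ge1$, let $\Lambda$ have size at most $d$, and let*
$$\kappa\ge C\log(ed)\log^4(en/\varepsilon).$$
*Then, for either shape:*

*(a) The band is valid:* $\ \Pr\{R(\lambda)\le\hat b(\lambda)\text{ for all }\lambda\}\ge\beta$.

*(b) With probability at least $1-\varepsilon/n$, for all $\lambda$,*
$$\hat b(\lambda)\le\hat R(\lambda)+\min\Big\{t^\circ,\sqrt{2\log(2d/\varepsilon)}\Big\}\frac{s(\lambda)}{\sqrt n}+\frac{3\kappa B}n .$$

### 4.5 Recovering Existing Methods

For one loss and the constant shape, $\hat b$ is the credible bound of Snell and Griffiths up to the margin. In that case the theorem of Vlassis and Thomas is stronger than ours, because it needs no margin.

For the monotone losses of conformal risk control, Proposition 3.1 gives $d=n$. The margin is then $O(B\log^5(en/\varepsilon)/n)$ for the *entire* risk curve. A user may inspect the curve, choose a target $\alpha$ afterwards, and deploy any $\lambda$ with $\hat b(\lambda)\le\alpha$. The probability of deploying a decision whose risk exceeds the chosen target is at most $\varepsilon$.

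## 5 Examples

### 5.1 Miscoverage Loss

Take $\ell(z,\lambda)=\mathbf 1\{z>\lambda\}$ for a continuous score $z$ and rational $\lambda$. For the constant shape, $t^\circ$ is the one-sided Kolmogorov–Smirnov critical value. A union bound over $n$ grid points has width of order $\sqrt{(\log n)/n}$, whereas our band has leading term $t^\circ/\sqrt n$. For this loss $t^\circ$ happens to be distribution-free. For general losses it is unknown, and the posterior finds it.

### 5.2 The Margin Cannot Be Dropped

**Proposition 5.1.** *Fix $\beta$. For each $d$ and each $n\ge\log d$ there is a distribution of $d$ losses in $[0,1]$ with the following property. If $\kappa\le(\log d)/200$, the coverage of the constant-shape band tends to zero as $d\to\infty$, uniformly in $n$.*

The single pseudo-observation at $B$ therefore protects each marginal bound but not the joint band.

## 6 Discussion

Theorem 4.4 says that finite-sample validity costs nothing at order $n^{-1/2}$, however the losses depend on one another. The additional cost of simultaneity appears at order $(\log d)/n$, up to the factor $\log^4(en/\varepsilon)$.

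There are three limitations. First, we do not know whether $\kappa=C\log(ed/\varepsilon)$ suffices. Second, the constant produced by our proof is large, so the theorem is not yet a practical recipe for small calibration sets. Third, Theorem 4.3 concerns one fixed $x$ at a time. This suffices for the two shapes above, but it does not justify arbitrary data-dependent shapes.

## 7 Related Work

**Dirichlet Bounds for a Mean.** The quantiles of $L^+$ were studied by Gaffke (2005) and by Learned-Miller and Thomas (2019). Vlassis and Thomas (2026) proved their validity, and Ming et al. (2026) proved their asymptotic efficiency. These results concern one mean.

**Simultaneous Guarantees.** For monotone risk curves, Nguyen et al. (2024) give a conservative finite-sample band and an asymptotically valid bootstrap band. Arlot et al. (2010) give nonasymptotic resampling regions for Gaussian or symmetric bounded data. To our knowledge, no earlier band has both properties of Theorem 4.4 for arbitrary bounded losses.

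**High-Dimensional Gaussian Approximation.** Following Chernozhukov et al. (2013), the Kolmogorov rate over rectangles with unrestricted correlations was improved, up to logarithms, to $n^{-1/4}$ (Chernozhukov et al., 2022) and then $n^{-1/3}$ (Gao and Zhang, 2026). It has now reached $n^{-1/2}$ (Chernozhukov et al., 2026; Lopes and Masini, 2026; arXiv:2612.19649), and Lopes and Masini also treat the bootstrap. We claim no improvement in that metric.

A Kolmogorov bound needs a lower bound on the variances: it cannot be small when one loss is Bernoulli$(1/n)$. It also says nothing about failure probabilities below its own error. Theorems 4.2 and 4.3 avoid both restrictions. Variance-free comparisons with a shift go back at least to Zaitsev (1987), whose shift is polynomial in $d$.

**Techniques.** Replacing summands in random order is due to Deng and Zhang (2020). Gao and Zhang (2026) use the softmax indicator, its representation by random polyhedra, and Gaussian moment bounds on convex cells. Fang et al. (2023) apply the divergence theorem on faces of polyhedra. We have not seen Lemma 4.1, or its use to obtain errors relative to the density, in earlier work.

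## 8 Conclusion

The joint Bayesian quadrature posterior can support decisions made after looking at the data. A margin that is logarithmic in the number of decisions turns its credible bands into confidence bands at every sample size, while preserving the oracle's leading term.

## Impact Statement

These guarantees assume bounded losses and calibration data drawn independently from the deployment distribution. They give no protection against distribution shift.

## A Theoretical Preliminaries

### A.1 Review of Problem Setup

The relation $\approx_{k,\delta}$ is symmetric and is preserved under mixtures. Along a chain of comparisons, the shifts add and the errors add. The letter $g$ denotes standard Gaussian variables or vectors independent of everything else, and $\varphi$ or $\varphi_N$ denotes their density.

We smooth the indicator of $\{z\le0\}\subset\mathbb R^d$ using
$$h(z)=\frac1{1+\sum_je^{z_j}},\qquad p_j=-\partial_jh=e^{z_j}h^2,\qquad\rho=\sum_jp_j=h-h^2 .$$
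These functions have bounded derivatives of every order. Direct calculation gives the following facts, for $\eta\in(0,1/2]$.

- **(H1)** $0<p_j\le1$, the function $p_j$ is log-concave, and $|y\cdot\nabla\log p_j|\le3\|y\|_\infty$.
- **(H2)** For any random $Z$, the function $\Psi(t)=\mathbb Eh(Z-t)$ satisfies $\Psi'(t)=\mathbb E\rho(Z-t)$ and $|\Psi''|\le\Psi'$. Hence $\Psi'(t')\ge\Psi'(t)/e$ when $|t'-t|\le1$.
- **(H3)** With $u=\log(d/\eta)$, we have $h(z+u)-\eta\le\mathbf 1\{z\le0\}\le h(z-u)+\eta$.
- **(H4)** Let $\xi_j=\log(E_j/E_0)$ for independent unit exponentials $E_0,\dots,E_d$. Then $h(z)=\Pr(z\le\xi)$, and $h(z)^2=\Pr(z\le\min(\xi,\xi'))$ for an independent copy $\xi'$.

If $P_1,\dots,P_d>0$ have sum $P$, then Jensen's inequality and $P\log(\eta/P)\le\eta$ give
$$\sum_jP_j\log(1/P_j)\le P\log(d/P)\le(P+\eta)\log(ed/\eta).\tag{1}$$

### A.2 Background

Besides Bernstein's inequality, we use these standard results. See Brascamp and Lieb (1976) for the first two and Boucheron et al. (2013) for the next three.

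- *Prékopa.* Marginals of log-concave functions are log-concave.
- *Brascamp–Lieb.* A probability measure with a log-concave density relative to $\gamma_N$ has covariance at most the identity.
- *Gaussian isoperimetry.* If $\gamma_N(A)\ge\Phi(a)$, the $r$-neighborhood of $A$ has measure at least $\Phi(a+r)$.
- *Pinsker with tensorization.* If a probability density relative to a product probability measure is at most $1/P$, its marginal densities satisfy $\sum_i(\mathbb E|f_i-1|)^2\le2\log(1/P)$.
- *Efron–Stein.* If $Q$ is a function of independent $y_1,\dots,y_n$ and $Q_i$ does not involve $y_i$, then $\operatorname{Var}Q\le\sum_i\mathbb E(Q-Q_i)^2$.
- *Markov's polynomial inequality.* A polynomial $P$ of degree at most $r$ on an interval of length $a$ satisfies $\max|P'|\le(2r^2/a)\max|P|$.

The next lemma is the usual John–Nirenberg argument.

**Lemma A.1.** *In the Efron–Stein setting, suppose $Q$ is bounded and $\sum_i(Q-Q_i)^2\le v$ always, with $v>0$. Then $\Pr(|Q-\mathbb EQ|\ge4r\sqrt v)\le4^{-r}$ for integers $r\ge1$.*

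*Proof.* The martingale $M_i=\mathbb E[Q\mid y_1,\dots,y_i]$ has increments at most $2\sqrt v$ in absolute value, since $|Q-Q_i|\le\sqrt v$. Conditional Efron–Stein gives $\operatorname{Var}(Q\mid y_1,\dots,y_i)\le v$.

By Kolmogorov's maximal inequality, after any stopping time the martingale moves a distance $2\sqrt v$ with conditional probability at most $1/4$. When it first does so, it has moved at most $4\sqrt v$. A total displacement of $4r\sqrt v$ therefore requires at least $r$ successive such moves. ∎

## B Proof of Results from the Main Paper

### B.1 Proof of Proposition 3.1

For part 1, use singletons. For part 3, use cubes of side $1/\lceil Mn\rceil$. For part 2, divide $[0,B]$ into $n$ equal intervals and group the indices by the interval containing $R(\lambda)$. Monotone convergence gives $\mathbb E\omega_j=\sup_{\Lambda_j}R-\inf_{\Lambda_j}R\le B/n$. ∎

### B.2 Proof of Lemma 4.1

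We may assume that $K$ has nonempty interior. By rescaling $K$, it suffices to bound the derivatives at $\tau=0$.

For a nonempty face $F$, let $c_F$ be its point nearest the origin. By convexity,
$$|x|^2\ge|c_F|^2+|x-c_F|^2\qquad(x\in F).\tag{2}$$

A *flag of length $q$* is a chain $K=F_0\supset\dots\supset F_q$ in which each face is a facet of the preceding one. There are at most $d^q$ such flags. Put $c_i=c_{F_i}$, and let $a_i$ be the distance from $c_{i-1}$ to the affine hull of $F_i$.

Define a positive measure $\mu_q^\tau$ on pairs consisting of a flag and a point $x\in F_q$ by
$$a_1\cdots a_q\;e^{N\tau}\varphi_N(e^\tau x)\,dx .$$
Here $dx$ is Lebesgue measure on $F_q$, or unit mass if $F_q$ is a point. Let $M_q(\tau)$ be the total mass, so that $M_0=\psi$. Introduce the variables
$$X_i=e^{2\tau}\langle x,c_i\rangle,\qquad Y_{il}=e^{2\tau}\langle c_i,c_l\rangle\qquad(0\le i,l\le q),$$
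and let $V$ be the largest of their absolute values.

**Step 1: moments.** We claim that
$$\int e^{V/4}\,d\mu_q^\tau\le2d^q .$$
Replacing $K$ by $e^\tau K$ reduces this to $\tau=0$. Fix a flag and write $c=c_q$. By (2),
$$a_i^2\le|c_i-c_{i-1}|^2\le|c_i|^2-|c_{i-1}|^2 .$$
Thus $|c_i|\le|c|$ and $\sum_ia_i^2\le|c|^2$. Since $a\le1.22\,e^{a^2/8}$ for all $a$, we obtain $\prod_ia_i\le1.22^qe^{|c|^2/8}$.

Let $\zeta=\max_i|\langle x-c,c_i\rangle|/|c|$, with $\zeta=0$ if $c=0$. Then
$$V\le|c|^2+|c|\zeta\le\tfrac32|c|^2+\tfrac12\zeta^2 .$$
By (2), on $F_q$ we have $\varphi_N(x)\le(2\pi)^{-q/2}e^{-|c|^2/2}\varphi_{N-q}(x-c)$. Under the density $\varphi_{N-q}(x-c)$ on the affine hull of $F_q$, the variable $\zeta$ is the largest absolute value of $q+1$ centered Gaussians of variance at most one. So $e^{\zeta^2/8}$ has mean at most $2(q+1)$.

The exponents of $|c|^2$ cancel, because $\frac18+\frac38-\frac12=0$. The flag therefore contributes at most $2(q+1)(1.22/\sqrt{2\pi})^q\le2$, which proves the claim.

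Fix $r$ and put $A=4r\log(ed)$. For $m\le r$ we have $V^m\le A^m(1+e^{(V-A)/4})$. Since $e^{A/4}=(ed)^r$, the claim gives
$$\int V^m\,d\mu_q^\tau\le A^m\big(M_q(\tau)+1\big)\qquad(m,q\le r).\tag{3}$$

**Step 2: differentiation.** Let $W$ be a monomial of degree $m$ in the $X_i$ and $Y_{il}$. Differentiating $We^{N\tau}\varphi_N(e^\tau x)$ in $\tau$ multiplies it by $2m+N-e^{2\tau}|x|^2$.

Within $F_q$, the vector field $(x-c_q)W\varphi_N(e^\tau x)$ has divergence
$$\big[(N-q-e^{2\tau}|x|^2+X_q)W+(x-c_q)\cdot\nabla W\big]\varphi_N(e^\tau x).$$
On a facet $F_{q+1}$ of $F_q$, the outward normal component of $x-c_q$ equals $a_{q+1}$. The divergence theorem, which applies on unbounded faces by Gaussian decay, gives
$$\frac d{d\tau}\int W\,d\mu_q^\tau=\int W\,d\mu_{q+1}^\tau+\int\big[(q+2m-X_q)W-(x-c_q)\cdot\nabla W\big]d\mu_q^\tau .\tag{4}$$
Since $(x-c_q)\cdot\nabla X_i=X_i-Y_{iq}$, the term $(x-c_q)\cdot\nabla W$ is a signed sum of at most $2m$ monomials of degree $m$.

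**Step 3: masses.** Taking $W=1$ in (4) and using (3) gives $M_q'\ge M_{q+1}-A(M_q+1)$ for $q\le r$. Hence the positive functions $u_q(\tau)=e^{(A+1)\tau}(M_q(\tau)+1)$ satisfy $u_q'\ge u_{q+1}$. Repeated integration yields, for $\tau\ge0$,
$$u_q(0)\,\tau^q/q!\le u_0(\tau)\le2e^{(A+1)\tau}.$$
Choosing $\tau=q/(A+1)$ gives $M_q(0)+1\le2(e(A+1))^q\le2(4A)^q$.

**Step 4: counting terms.** Assign to $\int W\,d\mu_q^\tau$ the weight $(4A)^{q+m}$. By (3) and Step 3, when $q+m\le r$ its absolute value at $\tau=0$ is at most twice its weight.

One application of (4) increases $q+m$ by at most one. It multiplies the total weight, counted with absolute coefficients, by at most $4A+4A+q+4m\le9A$. Starting from $\psi=\int1\,d\mu_0^\tau$ and differentiating $r$ times gives $|\psi^{(r)}(0)|\le2(9A)^r$. ∎

### B.3 Proof of Theorem 4.2

We first prove three auxiliary propositions.

**Proposition B.1.** *Let $Z=w+Yg$, where $w\in\mathbb R^d$ and $Y\in\mathbb R^{d\times m}$ are fixed. Put $P_j=\mathbb Ep_j(Z)$ and $P=\mathbb E\rho(Z)$. For $\eta\in(0,1/2]$,*
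$$\sum_j\frac{|\mathbb E[g\,p_j(Z)]|^2}{P_j}\le2(P+\eta)\log(ed/\eta),\tag{5}$$
$$\mathbb E\big[(m-|g|^2)\rho(Z)\big]\le C(P+\eta)\log(ed)\log^2(e/\eta).\tag{6}$$

*Proof.* Let $\nu_j$ have density $p_j(Z)/P_j\le1/P_j$ relative to $\gamma_m$, and let $b_j$ be its mean. Jensen's inequality gives
$$|b_j|^2\le\log\mathbb E_{\nu_j}e^{\langle b_j,g\rangle}\le\log(1/P_j)+|b_j|^2/2 .$$
The left side of (5) is $\sum_jP_j|b_j|^2$, so (5) follows from (1).

For (6), let $J(\tau)=\eta+\mathbb E\rho(w+e^\tau Yg)$ and $D=2\log(ed/\eta)$. Then
$$J'(\tau)=\mathbb E\big[(|g|^2-m)\rho(w+e^\tau Yg)\big].$$
By (H1) and Brascamp–Lieb, $\mathbb E_{\nu_j}|g|^2-m\le|b_j|^2$. Applying this and (5) with $e^\tau Y$ in place of $Y$ gives $J'\le DJ$. Thus $\tilde J(\tau)=e^{-D\tau}J(\tau)$ satisfies $0\le\tilde J\le J(0)$ on $[0,\infty)$.

By (H4), $J-\eta$ is a difference of two mixtures of functions $\gamma_m(e^{-\tau}K)$, where each $K$ is defined by $d$ linear inequalities. Lemma 4.1 and $r^r\le e^rr!$ give
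$$|J^{(r)}|/r!\le4\big(98\log(ed)\big)^r\qquad(r\ge1).$$
So $J$ extends analytically to the disc $|\tau|\le a:=1/(200\log(ed))$. On this disc $|J|\le5$ and $|\tilde J|\le5e^{Da}\le6/\eta$.

Take $r=\lceil\log_2(6/\eta^2)\rceil$. By Cauchy's estimates, the Taylor polynomial of $\tilde J$ of degree $r$ is within $(6/\eta)2^{-r}\le\eta$ of $\tilde J$ on $[0,a/2]$. Its absolute value there is at most $2J(0)$. Markov's polynomial inequality gives $|\tilde J'(0)|\le8r^2J(0)/a$. Since $-J'(0)\le-\tilde J'(0)$, this proves (6). ∎

**Proposition B.2.** *Let $f>0$ be smooth and log-concave on $\mathbb R$. Suppose $f,f',f''$ are bounded and $|(\log f)'|\le3/16$. Then*
$$\Big|\int_0^1f-f(0)-\mathbb E\int_0^gf\Big|\le C\Big(4\,\frac{(\mathbb E[gf(g)])^2}{\mathbb Ef(g)}+3\,\mathbb E[(1-g^2)f(g)]\Big).$$

*Proof.* By Taylor's formula, the left side equals
$$\frac12\Big|\int_0^1(1-u)^2f''(u)\,du-\mathbb E\int_0^g(g-u)^2f''(u)\,du\Big| .$$
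Since $\mathbb E(g-|u|)_+^2\le C\varphi(u)$, this is at most $C\,\mathbb E|f''(g)|$.

Write $f=e^\phi$. Let $\nu$ have Lebesgue density proportional to $f\varphi$ and distribution function $F$. Put $v=-\mathbb E_\nu\phi''\ge0$. Gaussian integration by parts gives
$$b:=\mathbb E_\nu g=\mathbb E_\nu\phi',\qquad c:=\mathbb E_\nu(1-g^2)=v-\mathbb E_\nu(\phi')^2 .$$

Moving a further distance $u$ away from the mode multiplies the density of $\nu$ by at most $e^{-u^2/2}$. So $F(1-F)$ is at most $\sqrt{\pi/2}$ times that density. For independent $X,X'\sim\nu$,
$$\operatorname{Var}_\nu\phi'\le\tfrac3{16}\,\mathbb E|\phi'(X)-\phi'(X')|=\tfrac38\int|\phi''|\,F(1-F)\le v/2 .$$
It follows that $v\le c+b^2+v/2$, so $v\le2(b^2+c)$. Finally,
$$\frac{\mathbb E|f''(g)|}{\mathbb Ef(g)}\le\mathbb E_\nu(\phi')^2+v\le b^2+\tfrac32v\le4b^2+3c.\qquad∎$$

**Proposition B.3.** *Under the assumptions of Theorem 4.2,*
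$$\sum_iy_i\approx_{k,\delta}\sum_ig_iy_i,\qquad k=CB\log(ed)\log^3(en/\delta).$$

*Proof.* Rescale so that $B=1/16$. Fix $x$ and put $\eta=\delta/(n+3)$. For $I\subset\{1,\dots,n\}$ let
$$Z_I=\sum_{i\in I}g_iy_i+\sum_{i\notin I}y_i-x .$$
Define $\Psi_m(t)=\mathbb Eh(Z_I-t)$, where $I$ is a uniform random set of size $m$.

**One replacement.** Fix $t$, $I$ and the $y$'s. For $i\in I$ define
$$f_{ij}(\theta)=\mathbb E_g\,p_j(Z_I-g_iy_i+\theta y_i-t).$$
By (H1) and Prékopa's theorem, Proposition B.2 applies to $f_{ij}$. Also,
$$\mathbb E_g\big[h(Z_I-t)-h(Z_{I\setminus i}-t)\big]=\sum_jy_{ij}\Big(\int_0^1f_{ij}-\mathbb E\int_0^gf_{ij}\Big).$$
The value $f_{ij}(0)$ does not involve $y_i$, and $\mathbb Ey_i=0$. We may therefore subtract $f_{ij}(0)$ inside the parentheses without changing the expectation over the $y$'s.

Apply Proposition B.2 and sum over $j$ and over $i\in I$. The two resulting sums are exactly the left sides of (5) and (6), with $Z=Z_I-t$. Now average over the $y$'s and over $I$. Since $I\setminus i$ is uniform of size $m-1$ when $i$ is uniform in $I$, we obtain
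$$|\Psi_m(t)-\Psi_{m-1}(t)|\le\frac Am\big(\Psi_m'(t)+\eta\big),\qquad A=C\log(ed)\log^2(e/\eta).$$
For $m\ge3A$, (H2) turns this into
$$\Psi_m(t-3A/m)-\eta\le\Psi_{m-1}(t)\le\Psi_m(t+3A/m)+\eta .$$

**Summing the shifts.** Let $m_0=\min(n,\lceil3A\rceil)$. Passing between $\Psi_{m_0}$ and $\Psi_n$ costs a shift of at most $3A\log(en)$ and an error of at most $n\eta$.

When $|I|=m_0$, with probability at least $1-\eta$,
$$\|Z_I-Z_\emptyset\|_\infty\le\sum_{i\in I}|g_i-1|\le C\big(m_0+\log(1/\eta)\big).$$
Since $h$ is monotone, passing between $\Psi_0$ and $\Psi_{m_0}$ costs a shift $CA$ and an error $\eta$. Finally, (H3) removes the smoothing at both ends, at the cost of a shift $2\log(d/\eta)$ and an error $2\eta$. ∎

*Proof of Theorem 4.2.* Let $v_1,\dots,v_N$ be independent vectors bounded by $b$ in supremum norm, with independent copies $v_i'$. Let $\sigma_i,\sigma_i'$ be independent uniform signs. Then
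$$\begin{aligned}
\sum_ig_iv_i\ &\approx\ \sum_i\sigma_iv_i\ \overset{\rm law}=\ \sum_i\Big(\sigma_i\frac{v_i+v_i'}2+\sigma_i'\frac{v_i-v_i'}2\Big)\\
&\approx\ \sum_i\Big(g_i\frac{v_i+v_i'}2+g_i'\frac{v_i-v_i'}2\Big)\ \overset{\rm law}=\ \frac1{\sqrt2}\sum_i(g_iv_i+g_i'v_i').
\end{aligned}$$
The first comparison is Proposition B.3 for the vectors $\sigma_iv_i$. The first equality holds because the summand is $\sigma_iv_i$ or $\sigma_iv_i'$, according to the independent sign $\sigma_i\sigma_i'$. The second comparison is Proposition B.3 for $2N$ vectors, conditionally on $v$ and $v'$.

Let $W_r$ be $2^{-r/2}$ times the sum of $2^r$ independent copies of $\sum_ig_iy_i$. The display, with $N=2^rn$ and $b=2^{-r/2}B$, compares $W_r$ with $W_{r+1}$. We can take the error to be $2^{-r-2}\delta$ and the shift to be
$$C\,2^{-r/2}B\log(ed)\big(r+\log(en/\delta)\big)^3 .$$
These shifts are summable. Proposition B.3 also compares $\sum_iy_i$ with $W_0$, with error $\delta/2$. Hence $\sum_iy_i\approx_{k,\delta}W_r$ for every $r$, with $k$ of the stated form.

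By the central limit theorem, $W_r$ converges in law to $G$. The portmanteau theorem passes the comparison to the limit after increasing $k$ by $B$. ∎

### B.4 Proof of Theorem 4.3

Take $B=1$ and let $\eta\in(0,1/2]$ be chosen later. Put $y_i=\ell(z_i,\cdot)-R$, and let $\bar y$ be their average. Write $U_i=E_i/\Gamma$, where the $E_i$ are independent unit exponentials and $\Gamma=\sum_{i\le n+1}E_i$. Define
$$w_i=E_i-1,\qquad V=\sum_{i\le n}w_iy_i,\qquad\mathcal L=\log(edn/\eta).$$

**Step 1: removing the normalization.** We have the identity
$$\frac\Gamma nS^+=V-\bar y\sum_{i\le n}w_i+E_{n+1}(1-\hat R).$$
Suppose $n\ge C_0\mathcal L$ for a large absolute $C_0$. By Bernstein's inequality, with probability at least $1-\eta$, each of
$$|\Gamma-n|,\qquad\Big|\sum_{i\le n}w_i\Big|,\qquad n\|\bar y\|_\infty,\qquad\|V\|_\infty$$
is at most $C\sqrt{n\mathcal L}$, while $E_{n+1}\le C\mathcal L$ and $\Gamma\ge n/2$. On this event the identity gives $\|S^+-V\|_\infty\le C\mathcal L$.

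If $n<C_0\mathcal L$, use $\|S^+\|_\infty\le n$ and $\|V\|_\infty\le n+\Gamma$ instead. In both cases,
$$\Pr\big(\|S^+-V\|_\infty>C\mathcal L\big)\le\eta .\tag{7}$$

**Step 2: the unconditional law of $V$.** Let $b=\log(n/\eta)$. Whenever $E_i>b$, replace $w_i$ by $b-1$ or $b+1$ with equal probability. By memorylessness, this preserves the mean and variance of $w_i$. It changes $V$ with probability at most $\eta$.

The modified summands are independent, centered and bounded by $b+1$, and their sum has the covariance of $G$. Theorem 4.2 gives
$$V\approx_{k_1,2\eta}G,\qquad k_1=C\log(ed)\log^4(en/\eta).\tag{8}$$

**Step 3: stability of conditional quantiles.** For fixed $x$ and $y_1,\dots,y_n$, define
$$H(t)=\mathbb E_w\,h\Big(\frac{V-x}{100}-t\Big).$$
Let $\theta=\eta^2/d$, fix a real number $u$, and let $Q$ be the unique solution of $H(t)+\theta t=u$. Define $H_i$ and $Q_i$ in the same way with $y_i$ replaced by zero. We claim that
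$$\sum_i(Q-Q_i)^2\le2\log(ed/\theta).\tag{9}$$

Evaluate each $p_j$ at $(V-x)/100-Q$. Let $P_j$ be its mean over $w$, let $P=\sum_jP_j$, and let $f_{ij}(v)$ be its mean when $w_i$ is set to $v$. Put $a_{ij}=\mathbb E|f_{ij}(w_i)/P_j-1|\le2$. Pinsker with tensorization gives
$$\sum_ia_{ij}^2\le2\log(1/P_j).$$

For bounded $f$ we have $\mathbb E\int_0^{w_i}f=\int f(v)\chi(v)\,dv$, where $\chi(v)=\Pr(w_i>v)-\mathbf 1\{v<0\}$. This kernel integrates to $\mathbb Ew_i=0$, and $|\chi|$ is at most $e$ times the density of $w_i$. Subtracting the constant $P_j$ from $f_{ij}$ therefore gives
$$|H_i(Q)-H(Q)|\le\frac1{100}\sum_j\Big|\mathbb E\int_0^{w_i}f_{ij}\Big|\le\frac e{100}\sum_jP_ja_{ij}<\frac P6 .$$

By (H1), $P_j\le f_{ij}(0)\,\mathbb Ee^{0.03|w_i|}\le2f_{ij}(0)$. Hence $H_i'(Q)=\sum_jf_{ij}(0)\ge P/2$. By (H2), the function $H_i(t)+\theta t$ has slope at least $(P+\theta)/6$ on $[Q-1,Q+1]$. So $Q_i$ lies in this interval, and
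$$|Q-Q_i|\le\frac{\sum_jP_ja_{ij}}{P+\theta}.$$
By Cauchy–Schwarz,
$$\sum_i(Q-Q_i)^2\le\frac{2P}{(P+\theta)^2}\sum_jP_j\log(1/P_j),$$
and (1) proves (9).

**Step 4: the conditional law of $V$.** Choose $u=\mathbb EH(0)-\eta$, where the expectation is over the data. Since $0\le H\le1$, we have $H(0)\ge u$ with probability at least $\eta$. On that event $Q\le0$.

Apply Lemma A.1 and (9), with $4^{-r}<\eta$. They show that, with probability at least $1-\eta$,
$$Q\le k_2:=C\sqrt{\log(ed/\eta)}\,\log(e/\eta).$$
Since $\theta k_2\le C\eta$, this implies $H(k_2)\ge\mathbb EH(0)-C\eta$. The choice $u=\mathbb EH(0)+\eta$ gives $H(-k_2)\le\mathbb EH(0)+C\eta$ with the same probability.

Apply these two bounds with $x$ replaced by $x\mp100(k_2+\log(d/\eta))$, respectively, and use (H3). With probability at least $1-2\eta$,
$$\Pr(V\le x-k_3)-C\eta\le\Pi(V\le x)\le\Pr(V\le x+k_3)+C\eta,\tag{10}$$
where $k_3=100(k_2+2\log(d/\eta))$.

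By (7) and Markov's inequality, $\Pi(\|S^+-V\|_\infty>C\mathcal L)\le\sqrt\eta$ with probability at least $1-\sqrt\eta$. Combine this with (10) at $x\pm C\mathcal L$ and with (8). Taking $\eta$ to be a small absolute multiple of $\delta^2$ completes the proof. ∎

### B.5 Proof of Theorem 4.4

Take $B=1$ and set
$$\delta=\frac\varepsilon{100n},\qquad k=\frac\kappa6,\qquad T=\sqrt{2\log(2d/\varepsilon)},\qquad\mathcal L=\log(edn/\delta).$$
Choose one index $\lambda_j$ in each cell, and abbreviate $s_j=s(\lambda_j)$, $S_j=S(\lambda_j)$ and $S_j^+=S^+(\lambda_j)$. Let $G$ be centered Gaussian with the covariance of $(S_j)_j$. If the constant in the theorem is large enough, then $k\ge1$, and Theorems 4.2 and 4.3 hold for these indices with shift $k$ and error $\delta$.

**Step 1: reduction to the chosen indices.** Bernstein's inequality and a union bound give an event $\mathcal E$ of probability at least $1-\delta$ on which, for every $j$,
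$$\sum_i\omega_j(z_i)\le C\mathcal L,\qquad|\hat s(\lambda_j)^2-s_j^2|\le C\big(s_j\sqrt{\mathcal L/n}+\mathcal L/n\big).$$
The second bound is trivial for the constant shape. For the other shape, apply Bernstein's inequality to the centered losses and to their squares, whose variance is at most $s_j^2$. This bound implies $|\hat s(\lambda_j)-s_j|\le C\sqrt{\mathcal L/n}$.

On $\mathcal E$, again for a large enough constant, the following hold for all $j$ and all $\lambda\in\Lambda_j$.

1. $|S(\lambda)-S_j|\le1+C\mathcal L\le k$.
2. The numbers $s(\lambda)$, $\hat s(\lambda)$ and $s_j$ differ by at most $C\sqrt{\mathcal L/n}\le k/(T\sqrt n)$. This uses the fact that standard deviation is 1-Lipschitz in $L^2$.
3. $|S^+(\lambda)-S_j^+|\le C\mathcal L\,(1+n\max_{i\le n}U_i)$. Since $\Pi(nU_i>u)\le e^{-u}$, all these differences are at most $k$ with posterior probability at least $1-\delta$.

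**Step 2: a unit shift absorbs the errors.** Each $G_j$ has standard deviation at most $\sqrt n/2$. Gaussian isoperimetry therefore gives
$$\Phi^{-1}\big(\Pr(G\le x+1)\big)\ge\Phi^{-1}\big(\Pr(G\le x)\big)+2/\sqrt n .$$
On $[\beta-\delta,\beta+3\delta]$ the derivative of $\Phi^{-1}$ is at most $3/\varepsilon$, and $12\delta/\varepsilon\le2/\sqrt n$. Hence
$$\Pr(G\le x)\ge\beta-\delta\quad\Longrightarrow\quad\Pr(G\le x+1)\ge\beta+3\delta .\tag{11}$$

Put $F(t,u)=\Pr(G_j\le t\sqrt n\,s_j+u\text{ for all }j)$, and define
$$t_1=\min\{t\ge0:F(t,8k)\ge\beta-\delta\},\qquad t_2=\min\{t\ge0:F(t,3k)\ge\beta+2\delta\}.$$
A union bound gives $F(T,0)\ge1-\varepsilon/2$. So both minima exist, by right continuity, and are at most $T$.

**Step 3: validity.** Fix $0\le t<t_1$. By item 2 and Theorem 4.3, with probability at least $1-2\delta$, the event $\mathcal E$ holds and
$$\begin{aligned}
\Pi\big(S^+\le t\sqrt n\,\hat s+6k\text{ on }\Lambda\big)&\le\Pi\big(S_j^+\le t\sqrt n\,s_j+7k\text{ for all }j\big)\\
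&\le F(t,8k)+\delta<\beta .
\end{aligned}$$
On this event $\hat t\ge t$. Letting $t\uparrow t_1$ shows that $\mathcal E\cap\{\hat t\ge t_1\}$ has probability at least $1-2\delta$. The same is trivially true if $t_1=0$.

On $\mathcal E\cap\{\hat t\ge t_1\}$, items 1 and 2 show that the band covers $R$ whenever $S_j\le t_1\sqrt n\,s_j+10k$ for all $j$. By Theorem 4.2 and (11), the coverage is at least
$$F(t_1,9k)-3\delta\ \ge\ F(t_1,8k+1)-3\delta\ \ge\ \beta .$$
This proves (a).

**Step 4: width.** By items 2 and 3 and Theorem 4.3, with probability at least $1-2\delta$, the event $\mathcal E$ holds and
$$\begin{aligned}
\Pi\big(S^+\le t_2\sqrt n\,\hat s+6k\text{ on }\Lambda\big)&\ge\Pi\big(S_j^+\le t_2\sqrt n\,s_j+4k\text{ for all }j\big)-\delta\\
&\ge F(t_2,3k)-2\delta\ge\beta .
\end{aligned}$$
Then $\hat t\le t_2$, and item 2 gives
$$n(\hat b-\hat R)\le t_2\sqrt n\,s+13k\le t_2\sqrt n\,s+3\kappa .$$

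We already know that $t_2\le T$. For any $t$ admissible in the definition of $t^\circ$, Theorem 4.2 gives $F(t,k)\ge\beta-\delta$. By (11), $F(t,3k)\ge\beta+3\delta$, so $t_2\le t$. Hence $t_2\le t^\circ$, which proves (b). ∎

### B.6 Proof of Proposition 5.1

Let $m=\lfloor(\log d)/4\rfloor$. Call each observation *active* independently with probability $m/n$. An inactive observation has all $d$ losses equal to $1/2$. An active observation has independent fair losses in $\{0,1\}$. Every risk equals $1/2$. All limits below are as $d\to\infty$, uniformly in $n\ge\log d$.

By Chebyshev's inequality, the number $N$ of active observations lies in $[0.98m,1.02m]$ with probability tending to one. Given such an $N$, some coordinate vanishes on every active observation with probability at least $1-\exp(-d\,2^{-N})$, which tends to one. For that coordinate, $S_j=N/2\ge0.49m$.

On the other hand, for all $j$ at once,
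$$S_j^+\le\frac12\sum_{i\text{ active}}|nU_i-1|+\frac{nU_{n+1}}2 .$$
Write $nU_i=E_i\,n/\Gamma$ as in Appendix B.4. We have $\Gamma/n\to1$ in probability and $\mathbb E|E_i-1|=2/e$. By the law of large numbers, the right side is $N(1/e+o(1))$ in posterior probability. It is therefore at most $0.4m$ with posterior probability tending to one.

Consequently $\hat t\sqrt n\le0.4m$ for large $d$, and
$$n(\hat b-\hat R)\le0.4m+2\kappa\le0.44m+0.04<0.49m .$$
The band thus fails to cover with probability tending to one. ∎
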